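\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sparse regression with clustered predictors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the regression $y=X\beta+u$ in which $\beta$ is sparse and the
columns of $X$ are drawn from a few spherical caps. Ghorbani and Y{\i}lmaz
proved that projecting out the centroids and renormalizing gives, with high
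probability, a matrix with the restricted isometry property (RIP), and that
$\ell_1$ minimization then recovers $\beta$ stably. We give a short,
self-contained proof of their theorem. Its only tail estimate is the
chi-square bound, applied to sums of signed standard basis vectors. One
averaging identity then yields both the RIP and the error bounds. No
covering argument, decoupling, or recovery theorem is needed.
\end{abstract}

\maketitle

\section{Introduction}

The problem of this note is to recover a vector $\beta\in\R^p$, which has
only $s$ significant entries, from
\begin{equation}\label{prob}
y=X\beta+u,\qquad \|u\|_2\le\eta,
\end{equation}
where $X\in\R^{n\times p}$ and $\eta$ are given and $n$ is much smaller than
$p$. Basis pursuit denoise (BPDN) succeeds when $X$ has the restricted
isometry property \cite{CRT}, but two nearly parallel columns are enough to
spoil that property. Remedies include regression on clusters of variables
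\cite{BRGZ} and greedy swapping of variables \cite{VB}. The \emph{clustering
removal algorithm} (CRA) of Ghorbani and Y{\i}lmaz \cite{GY} instead projects
out the cluster centroids, normalizes the columns, and runs BPDN with the
resulting matrix $\widetilde X$.

The main theorem on CRA, \cite[Theorem~10]{GY}, is proved there in three
stages. An integration over wedges in polar coordinates shows that the
columns of $\widetilde X$ are uniform on a sphere \cite[Theorem~7]{GY}. The
RIP is then imported from \cite[Theorem~5.65]{V}, whose proof for independent
columns uses sub-Gaussian estimates, decoupling, and nets. Finally, the error
bound is imported from \cite{CZ}, where it rests on a sparse representation
of a polytope. We know of no later proof of the theorem. The shortest one
that we can assemble from the literature covers the sparse unit vectors by
nets to control a Gaussian matrix \cite{BDDW}, normalizes the columns as in
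\cite[Appendix~A]{M}, and then passes from sparse vectors to arbitrary ones.
This last step can be done by block decomposition \cite{CRT} or by Oliveira's
transfer principle \cite[Lemma~5.1]{O}; see also \cite[Lemma~2.7]{LM}.

Our approach removes the covering stage altogether. The transfer principle
assumes a bound on all sparse vectors, but its proof, a form of Maurey's
empirical method, only evaluates that bound at sums of a fixed number of
signed basis vectors. There are few enough such sums for a direct union
bound. Moreover, a matrix with unit columns has a Gram matrix that differs
from the identity only off the diagonal. For such a difference, Maurey's
sampling reproduces the quadratic form exactly in expectation, up to a known
factor. This gives one two-sided inequality on all of $\R^p$. On sparse
vectors it is the RIP, and on the error vector of BPDN it gives the recovery
bound.

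The sampling computation is that of \cite{O,LM}, which are the closest
earlier works. Two-sided inequalities of the same shape are derived from
bounds on all sparse vectors in \cite{LW}. Counting the outcomes of Maurey's
sampling is a classical way to build nets, used for the RIP in \cite{RV}; in
our argument the sample need not be close to the vector it represents. The
uniformity of the projected columns is an instance of the tangent--normal
decomposition of directional statistics \cite{W,GPV}, and we verify it by a
standard Gaussian argument. What we add is the shortcut just described.

Section~\ref{notations} fixes notation, and Section~\ref{alg} recalls the
model and the algorithm. Section~\ref{theory} contains the proof, which does
not invoke any of the results cited above.

\section{Notation and Background}\label{notations}

As in \cite{GY}, bold letters indicate random vectors and matrices, $A_i$ is
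column $i$ of $A$, and $[p]=\{1,\dots,p\}$. The standard basis of $\R^p$ is
$e_1,\dots,e_p$. We put
\[
N_A:=\operatorname{diag}(\|A_1\|_2,\dots,\|A_p\|_2),
\]
so that $AN_A^{-1}$ has unit columns whenever $A$ has no zero column. By
$\sigma_s(b)_{\ell_1}$ we mean the $\ell_1$ norm of $b$ after $s$ entries of
largest magnitude have been deleted.

\subsection{Compressive sampling}
For $k\in[p]$, the \emph{restricted isometry constant} $\delta_k(A)$ is the
least $\delta\ge0$ for which
$\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ whenever $h$ has at most
$k$ non-zero entries. An order that is not an integer is rounded up. A
\emph{BPDN estimate} for the data $(y,A,\eta)$ is any minimizer of $\|x\|_1$
subject to $\|Ax-y\|_2\le\eta$.

\subsection{Gaussian random vectors}
Let $\g$ be a standard Gaussian vector in a Euclidean space of dimension $m$.
Its projections onto orthogonal subspaces are independent standard Gaussian
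vectors of those subspaces. Since its density is radial, its direction is
uniform on the unit sphere and independent of its length. For
$|\lambda|\le1/4$,
\[
\log\E\, e^{\lambda(\|\g\|_2^2-m)}
=m\Big(-\lambda-\tfrac12\log(1-2\lambda)\Big)
=m\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le2m\lambda^2 .
\]
Markov's inequality with $\lambda=\pm\eps/4$ gives the usual chi-square bound
\begin{equation}\label{chi}
\mathbb{P}\Big(\big|\|\g\|_2^2-m\big|>\eps m\Big)\le2e^{-\eps^2m/8},
\qquad 0<\eps\le1.
\end{equation}

\section{The Assumptions and the Algorithm}\label{alg}

A \emph{cap} with centroid $z\in S^{n-1}$ is a set
$\{x\in S^{n-1}:\langle x,z\rangle\ge a\}$ with $a<1$. The model of \cite{GY}
treats $X$ as a realization of a random matrix $\X$ with the following
properties.

\begin{assumption}\label{a1}
Each column $\X_i$ is uniform on one of $q<n$ fixed caps, whose centroids are
$z_1,\dots,z_q$.
\end{assumption}

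\begin{assumption}\label{a2}
The columns $\X_1,\dots,\X_p$ are independent (see Remark~\ref{pairwise}).
\end{assumption}

Let $V:=\{z_1,\dots,z_q\}^\perp$ and $m:=\dim V\ge n-q$, and let $\Pi$ be the
orthogonal projection onto $V$. In practice CRA begins by clustering the
columns and estimating the centroids. The theorem of \cite{GY} takes the
centroids as known, and so do we. The remaining steps are these.

\begin{description}
\item[Step 1] Form $\widetilde X:=\Pi XN_{\Pi X}^{-1}$ and
$\tilde y:=\Pi y$.
\item[Step 2] Compute a BPDN estimate $\hat\gamma$ for the data
$(\tilde y,\widetilde X,\eta)$.
\item[Step 3] Return $\hat\beta:=N_{\Pi X}^{-1}\hat\gamma$.
\end{description}

Applying $\Pi$ to \eqref{prob} shows what Step 2 estimates:
\begin{equation}\label{secondary}
\|\widetilde X\gamma-\tilde y\|_2=\|\Pi u\|_2\le\eta,
\qquad\text{where }\gamma:=N_{\Pi X}\beta .
\end{equation}

\section{Recovery Guarantees for CRA}\label{theory}

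We first identify the law of $\widetilde\X$. Write
$\omega(x):=\Pi x/\|\Pi x\|_2$, with $\omega(x):=0$ if $\Pi x=0$. The columns
of $\widetilde\X$ are the vectors $\omega(\X_i)$.

\begin{thm}[{\cite[Theorem~7]{GY}}]\label{uniform}
Under Assumptions~\ref{a1} and~\ref{a2}, the vectors
$\omega(\X_1),\dots,\omega(\X_p)$ are independent and uniform on
$S^{n-1}\cap V$. In particular, $N_{\Pi\X}$ is almost surely invertible.
\end{thm}

\begin{proof}
Independence is inherited from the $\X_i$. Let $\g$ be standard Gaussian in
$\R^n$, and let $z$ and $a$ define the cap of $\X_i$. Then $\X_i$ has the law
of $\g/\|\g\|_2$ conditioned on the event
$F:=\{\langle\g,z\rangle\ge a\|\g\|_2\}$, so $\omega(\X_i)$ has the law of
$\omega(\g)$ conditioned on $F$. The three variables $\g-\Pi\g$,
$\|\Pi\g\|_2$ and $\omega(\g)$ are independent, and the third is uniform on
$S^{n-1}\cap V$. Because $z\perp V$, the first two determine $F$.
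Conditioning on $F$ therefore leaves the law of $\omega(\g)$ unchanged.
\end{proof}

Next comes the main step, which is a deterministic statement. It says that a
matrix only has to be tested on the finite set
\[
W_k:=\big\{v_0+v_1+\dots+v_k:\ v_j\in\{\pm e_1,\dots,\pm e_p\}\big\},
\]
where the summands may repeat.

\begin{prop}\label{transfer}
Let $k\in[p]$ and $0<\eps\le1/3$. Suppose that $G\in\R^{n\times p}$ satisfies
\begin{equation}\label{test}
\big|\|Gw\|_2^2-\|w\|_2^2\big|\le\eps\|w\|_2^2
\qquad\text{for all }w\in W_k .
\end{equation}
Then $A:=GN_G^{-1}$ is well defined, and
\begin{equation}\label{key}
\big|\|Ah\|_2^2-\|h\|_2^2\big|
\le3\eps\Big(\|h\|_2^2+\frac{\|h\|_1^2}{k}\Big)
\qquad\text{for all }h\in\R^p .
\end{equation}
\end{prop}

\begin{proof}
Taking $w=(k+1)e_i$ in \eqref{test} gives $\big|\|G_i\|_2^2-1\big|\le\eps$.
Thus $N_G$ is invertible, and the matrix
\[
H:=G^TG-N_G^2=(G^TG-I)-(N_G^2-I),
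\]
whose diagonal is zero, satisfies $|w^THw|\le2\eps\|w\|_2^2$ for all
$w\in W_k$.

Fix $x\in\R^p$ with $\|x\|_1=1$. Let $\bv_0,\dots,\bv_k$ be independent, each
equal to $\operatorname{sign}(x_i)e_i$ with probability $|x_i|$, and let
$\bw\in W_k$ be their sum. We have $\E\bv_j=x$, $\bv_j^TH\bv_j=0$ and
$\|\bv_j\|_2=1$. Expanding both quadratic forms gives
\[
\E\,\bw^TH\bw=k(k+1)\,x^THx,
\qquad
\E\|\bw\|_2^2=k(k+1)\|x\|_2^2+(k+1).
\]
Since $|\E\,\bw^TH\bw|\le2\eps\,\E\|\bw\|_2^2$, it follows that
\[
|x^THx|\le2\eps\Big(\|x\|_2^2+\frac{\|x\|_1^2}{k}\Big),
\]
and by homogeneity this holds for every $x\in\R^p$. Now take $x=N_G^{-1}h$.
Then $x^THx=\|Ah\|_2^2-\|h\|_2^2$ and
$x_i^2\le h_i^2/(1-\eps)\le\frac32h_i^2$ for each $i$, which proves
\eqref{key}.
\end{proof}

A union bound over $W_k$ now gives the same inequality for $\widetilde\X$.

\begin{cor}\label{rip}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $k\in[p]$ and
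$0<\eps\le1/3$. If $m\ge96\,\eps^{-2}k\log(ep/k)$, then with probability
greater than $1-e^{-\eps^2m/16}$ the matrix $A=\widetilde\X$ satisfies
\eqref{key}. On this event, $\delta_k(\widetilde\X)\le6\eps$.
\end{cor}

\begin{proof}
Let $\G:=m^{-1/2}\,\Pi\,[\g_1|\cdots|\g_p]$, where the $\g_i$ are independent
standard Gaussian vectors in $\R^n$. The columns of $\G N_{\G}^{-1}$ are the
$\omega(\g_i)$, so by Theorem~\ref{uniform} this matrix has the law of
$\widetilde\X$. By Proposition~\ref{transfer}, it suffices to bound the
probability that $\G$ violates \eqref{test}.

For fixed $w$, the vector $\G w$ is distributed as $m^{-1/2}\|w\|_2$ times a
standard Gaussian vector of $V$. By \eqref{chi}, the inequality in
\eqref{test} fails at $w$ with probability at most $2e^{-\eps^2m/8}$.
Counting multisets of $k+1$ out of $2p$ symbols, and using
$\binom{N}{r}\le(eN/r)^r$ and $ep/k\ge e$, we find
\[
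2|W_k|\le2\binom{2p+k}{k+1}\le2\Big(\frac{3ep}{k}\Big)^{2k}
<\Big(\frac{ep}{k}\Big)^{6k}\le e^{\eps^2m/16}.
\]
Hence \eqref{test} fails with probability less than $e^{-\eps^2m/16}$. The
last claim follows because $\|h\|_1^2\le k\|h\|_2^2$ for $k$-sparse $h$.
\end{proof}

We can now prove the theorem of Ghorbani and Y{\i}lmaz, with explicit
constants.

\begin{thm}[{\cite[Theorem~10]{GY}}]\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $C:=10^6$ and
$c:=144^{-2}$. Suppose that $s\in[p]$ and $t\ge4/3$ satisfy $ts\le p$ and
\begin{equation}\label{sample}
n-q\ge C(t-1)s\log\Big(\frac{ep}{ts}\Big).
\end{equation}
Then, with probability greater than $1-e^{-c(n-q)}$, the following hold
simultaneously for all $\beta\in\R^p$, all $u$ and $\eta$ as in \eqref{prob},
and every choice of the BPDN estimate $\hat\gamma$:
\begin{enumerate}[(i)]
\item $\displaystyle\delta_{ts}(\widetilde X)\le\frac16<\sqrt{\frac{t-1}{t}}$;
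\item $\displaystyle\|\hat\gamma-\gamma\|_2\le
4\eta+\frac{2\sigma_s(\gamma)_{\ell_1}}{\sqrt s}$, with $\gamma$ as in
\eqref{secondary};
\item $\displaystyle\|\hat\beta-\beta\|_2\le\max_i\frac1{\|\Pi X_i\|_2}
\Big(4\eta+\frac{2\sigma_s(\gamma)_{\ell_1}}{\sqrt s}\Big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $k=\lceil ts\rceil$ and $\eps=1/36$. Since $ts\le k\le2ts\le8(t-1)s$ and
$8\cdot96\cdot36^2\le C$, Corollary~\ref{rip} applies. We work on its event,
which has the required probability. Part (i) is immediate, as
$(t-1)/t\ge1/4$.

For (ii), put $h:=\hat\gamma-\gamma$ and
$\sigma:=\sigma_s(\gamma)_{\ell_1}$. Let $T$ index $s$ entries of $\gamma$ of
largest magnitude, and let a subscript $T$ or $T^c$ denote restriction. By
\eqref{secondary}, $\gamma$ is feasible in Step 2. Hence
$\|\widetilde Xh\|_2\le2\eta$ and
\[
\|\gamma_T\|_1+\sigma=\|\gamma\|_1\ge\|\gamma+h\|_1
\ge\|\gamma_T\|_1-\|h_T\|_1+\|h_{T^c}\|_1-\sigma .
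\]
(These are the usual tube and cone constraints \cite{CRT}.) Thus
$\|h\|_1\le2\|h_T\|_1+2\sigma\le2\sqrt s\,\|h\|_2+2\sigma$, and since
$k\ge s$ we get $\|h\|_1^2/k\le8\|h\|_2^2+8\sigma^2/s$. Now \eqref{key} gives
\[
\|h\|_2^2\le4\eta^2+\frac1{12}\Big(9\|h\|_2^2+\frac{8\sigma^2}{s}\Big).
\]
Therefore
$\|h\|_2^2\le16\eta^2+\frac83\sigma^2/s\le(4\eta+2\sigma/\sqrt s)^2$, which
is (ii). Part (iii) follows from $\hat\beta-\beta=N_{\Pi X}^{-1}h$.
\end{proof}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem~10]{GY}. There the constants $C$
and $c$ are unspecified, the condition $ts\le p$ is implicit in the symbol
$\delta_{ts}$, and the probability is $1-\exp(-c\frac{t-1}{t}(n-q))$. The
constants in (ii) and (iii) are allowed there to depend on $\delta_{ts}$,
while ours are absolute. We do not require $\beta$ to be exactly sparse or
the centroids to be linearly independent. The RIP bound for arbitrary
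$\delta\in(0,1)$ in \cite[Corollary~8]{GY} also follows, by taking
$\eps=\delta/6$ in Corollary~\ref{rip}. The sharp deterministic threshold of
\cite{CZ} is neither used nor reproved. Doing without it affects only the
values of the constants, which we have not optimized.
\end{remark}

\begin{remark}\label{pairwise}
The independence assumption in \cite{GY} is worded for pairs of columns, but
it is used there as joint independence, which \cite[Theorem~5.65]{V}
requires. This reading is necessary. Take one cap, a unit vector
$\theta\in V$, $p=2n$, and a prime $L\in[p,2p]$. Cut the cap into $L$ cells
of equal measure according to the value of $\langle\omega(x),\theta\rangle$,
and label them modulo $L$ so that cell $0$ is the top one,
$\{\langle\omega(x),\theta\rangle\ge\tau\}$. Choose $\xi,\zeta$ independently
and uniformly modulo $L$. Given these, draw the $\X_i$ independently, with
$\X_i$ uniform on cell $\xi+i\zeta$. The columns are then uniform on the cap
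and pairwise independent. With probability $L^{-2}\ge(4n)^{-2}$ they all lie
in cell $0$, and summing $2s$ columns of $\widetilde X$ shows that
$\delta_{2s}(\widetilde X)\ge2s\tau^2-1$. As $n\to\infty$ we have
$n\tau^2\to\infty$, because $\sqrt m\,\langle\omega(\X_i),\theta\rangle$ is
asymptotically standard normal and $1/L\to0$. For $t=2$ and
$s=\lfloor\alpha n\rfloor$ with a small fixed $\alpha>0$, condition
\eqref{sample} holds for large $n$, yet $\delta_{2s}(\widetilde X)>1$ with a
probability that is not exponentially small.
\end{remark}

\section{Conclusions and Future Work}

The guarantees for CRA follow from the single inequality \eqref{key}, which
in turn needs only the chi-square bound and an average over $W_k$. The caps
enter only through Theorem~\ref{uniform}, so Theorem~\ref{main} holds for any
design whose projected columns have independent uniform directions in $V$.

Like the theorem of \cite{GY}, our result concerns known centroids. When they
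are estimated from $X$, the projection depends on the data and
Theorem~\ref{uniform} no longer applies. Proposition~\ref{transfer} is
deterministic and remains available, and it would be interesting to verify
its hypothesis in that setting.

\end{document}
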